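\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reward}{\mathcal{R}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\ptil}{\widetilde{p}}
\newcommand{\support}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}

\title{Clipped Products Nearly Attain the\\Minimax Regret of Policy Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decoding-time policy composition samples from a product of reward-specific policies with weights $w_i$. The product is optimal for the combined reward when each of these specialists is exactly optimal for its own. We ask which distribution should be sampled when specialist $i$ is only known to have regret at most $\eps_i$. Our main result identifies the minimax regret, for any given specialists, as the value $V$ of a concave program, up to an error that vanishes with the largest probability of a single response. The product can miss this value by an arbitrary amount. A product clipped at suitable multiples of the specialists always has worst-case regret at most $\min\{e^V-1,3V\}$. The clipped product can be sampled by rejection from the usual token-level decoder. With explicit thresholds, its regret is at most $2\max_i\eps_i^{w_i}$ times the expected number of rollouts. This guarantee assumes neither coverage nor bounded rewards, and its exponents and constant are sharp. We also determine the cost of not clipping and the level of specialist error at which composition becomes impossible.
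\end{abstract}

\section{Introduction}\label{sec:introduction}

A language model that must serve several objectives can be assembled at decoding time from \emph{specialists}, each trained on one reward \citep{shi2024}. Given specialists $\pi_1,\ldots,\pi_m$ and a fixed prompt, the usual target distribution over responses $y$ is the product
\begin{equation}\label{eq:product}
    p(y)\;\propto\;\prod_{i=1}^m\pi_i(y)^{w_i},
    \qquad w_i>0,\quad\sum_{i=1}^m w_i=1.
\end{equation}
The case for this target rests on an identity. If every specialist exactly maximizes its own KL-regularized reward, then $p$ maximizes the weighted sum of these objectives. Accurate sampling from $p$ has therefore received much attention. In particular, \citet{kurennoy2026} show that independence Metropolis--Hastings (MH) corrects the token-level decoder at least as well as sampling-importance-resampling (SIR) at every budget.

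Trained specialists are not exactly optimal. \citet[Appendix~B.7]{kurennoy2026} bound the consequences from two sides. If specialist $i$ has regret $\eps_i$, then the product has regret at most
\begin{equation}\label{eq:coverage}
    \sum_iw_i\,\eps_i\max_y\frac{p(y)}{\pi_i(y)}.
\end{equation}
The maxima in~\eqref{eq:coverage}, called coverage constants, can be enormous, and a finite sample of rollouts does not certify them. The same authors prove that no composition rule has a guarantee in terms of the $\eps_i$ alone. Neither result says whether the product is a good choice for the specialists at hand. This leaves a question that precedes the choice of a sampler: which distribution should be sampled?

In this paper, we answer the question in the minimax sense. Our central result states that \emph{clipping the product at suitable multiples of the specialists nearly attains the minimax regret, instance by instance.} Our contributions are the following.

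\begin{enumerate}
    \item We \textbf{determine the minimax regret for given specialists}. It is at most the value $V$ of a concave program, and it approaches $V$ when no single response is likely (Theorem~\ref{thm:minimax}). Some clipped product always has worst-case regret at most $\min\{e^V-1,3V\}$ (Theorem~\ref{thm:clipped}).

    \item We give a \textbf{regret guarantee that can be certified from rollouts}, given the bounds $\eps_i$ (Theorem~\ref{thm:certificate}). It replaces the coverage constants by the acceptance rate of a rejection sampler, and it is sharp (Proposition~\ref{prop:sharp}). The unclipped product has no such guarantee (Proposition~\ref{prop:unclipped}).

    \item We locate the \textbf{critical specialist accuracy} (Theorem~\ref{thm:critical}). For two specialists, the transition occurs when $\max_i\eps_i^{w_i}$ crosses the normalizer of the product.
\end{enumerate}

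Section~\ref{sec:example} applies these results to repetitions of the running example of \citet{kurennoy2026}. There, over an exponentially wide range of specialist errors, clipping has vanishing worst-case regret while MH, SIR, and exact product sampling have diverging worst-case regret.

\section{Clipping the product target}\label{sec:setup}

We fix the prompt and suppress it. An \emph{instance} consists of a finite response set $\support$, $m\ge2$ positive laws $\pi_i$ on $\support$, and weights as in~\eqref{eq:product}. For a tuple $a=(a_1,\ldots,a_m)$ of nonnegative functions on $\support$, write
\[
    G(a)=\prod_ia_i^{w_i},\qquad Z(a)=\sum_{y\in\support}G(a)(y).
\]
Put $\ptil=G(\pi)$ and $Z=Z(\pi)$, so that $p=\ptil/Z$. We call $Z\in(0,1]$ the \emph{overlap} of the specialists.

\paragraph{Worst-case regret.}
Fix a positive reference law $\piref$ and a coefficient $\beta>0$. For a reward $\reward_i$, the objective $\E_\mu\reward_i-\beta\KL(\mu\|\piref)$ is maximized by $\pi_i^*\propto\piref e^{\reward_i/\beta}$, and a law $\mu$ falls short of the maximum by $\beta\KL(\mu\|\pi_i^*)$. The combined reward $\reward_w=\sum_iw_i\reward_i$ has optimum $p^*=G(\pi^*)/Z(\pi^*)$. We measure all regrets in units of $\beta$, so $\mu$ has regret $\KL(\mu\|p^*)$ for the combined reward.

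A composition rule knows the instance and bounds $\eps\in(0,\infty)^m$ on the specialists' regrets. It does not know the rewards. Every positive law is optimal for some reward, so the tuples of optima consistent with this information are
\[
    \cP(\eps)=\{\pi^*:\ \pi_i^*\text{ is a positive law and }\KL(\pi_i\|\pi_i^*)\le\eps_i\text{ for every }i\}.
\]
The worst-case regret of an output law $\mu$ and the \emph{minimax regret} of the instance are
\begin{equation}\label{eq:minimax}
    \Reg_\eps(\mu)=\sup_{\pi^*\in\cP(\eps)}\KL(\mu\|p^*),
    \qquad R(\eps)=\inf_\mu\Reg_\eps(\mu).
\end{equation}

\begin{example}\label{ex:veto}
\textup{Take two responses, equal weights, $\pi_1=(1-\eta,\eta)$, and $\pi_2=(1/2,1/2)$. The overlap is at least $1/\sqrt2$. For small $\eta$, the product returns the second response with probability about $\sqrt\eta$. Suppose that the first reward penalizes this response by $\beta\eps_1/\eta$ more than $\pi_1$ suggests. The first specialist rarely produces the response and has regret at most $\eps_1$. The product has regret about $\eps_1/(2\sqrt\eta)$, which diverges as $\eta\to0$.}
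\end{example}

We call such an extra penalty on one response a \emph{veto}. Vetoes harm any law that greatly exceeds a specialist somewhere.

\begin{lemma}[Single-response veto]\label{lem:veto}
For every law $\mu$, specialist $i$, and response $y$ with $p(y)<1$,
\[
    \Reg_\eps(\mu)\ge w_i\eps_i\,\frac{\mu(y)}{\pi_i(y)}+\log(1-p(y)).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:veto}.
\end{proof}

This suggests capping the ratios $\mu/\pi_i$. For thresholds $K\in(0,\infty)^m$, define the \emph{clipped product} by
\begin{equation}\label{eq:clipped}
    \ptil_K=\min\{\ptil,\,K_1\pi_1,\ldots,K_m\pi_m\},\qquad
    Z_K=\sum_y\ptil_K(y),\qquad p_K=\ptil_K/Z_K.
\end{equation}

Let $q$ be the local product decoder, which forms the weighted geometric mean of the next-token probabilities and normalizes it at each step. The product $\rho$ of its stepwise normalizers satisfies $\ptil=q\rho$ and $0<\rho\le1$ \citep[Lemma~1]{kurennoy2026}. Hence $\rho_K=\ptil_K/q$ lies in $(0,1]$ and can serve as an acceptance probability. Algorithm~\ref{alg:clipped} returns an exact draw from $p_K$ after $1/Z_K$ rollouts on average. It uses only probabilities already computed during generation. The cap in~\eqref{eq:clipped} is the one that \citet{vyas2023} use for copyright protection, applied here to the product.

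\begin{algorithm}[t]
\caption{Sampling the clipped product}\label{alg:clipped}
\begin{algorithmic}[1]
\Require Weights $w$, thresholds $K$
\Repeat
    \State Generate $y\sim q$, recording $q(y),\pi_1(y),\ldots,\pi_m(y)$
    \State $\rho_K\gets\min\{\prod_i\pi_i(y)^{w_i},\,\min_iK_i\pi_i(y)\}/q(y)$
    \State Draw a fresh $U\sim\mathrm{Uniform}(0,1)$
\Until{$U\le\rho_K$}
\State \Return $y$
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis of the clipped product}\label{sec:theory}

\subsection{Near-optimality of clipping for given specialists}

The regret in~\eqref{eq:minimax} is not concave in the unknown optima. We therefore replace each $\pi_i^*$ by two positive functions, an optimistic version $u_i$ and a pessimistic version $v_i\le u_i$. Define
\begin{equation}\label{eq:cost}
    C_i(u,v)=\sum_y\left[\pi_i(y)\log\frac{\pi_i(y)}{v_i(y)}-\pi_i(y)+u_i(y)\right],
\end{equation}
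and let $\cF(\eps)$ be the set of pairs with $0<v_i\le u_i$ and $C_i(u,v)\le\eps_i$ for every $i$. If $u_i=v_i=\pi_i^*$, then $C_i$ is the regret of specialist $i$. Set
\begin{equation}\label{eq:value}
    V(\eps)=\max_{(u,v)\in\cF(\eps)}\log\frac{Z(u)}{Z(v)}.
\end{equation}
This is a concave program in the variables $(u,\log v)$.

\begin{theorem}[Minimax regret]\label{thm:minimax}
For every instance and every maximizer $(u,v)$ in~\eqref{eq:value}, the law $\mu^\dagger=G(v)/Z(v)$ satisfies $\Reg_\eps(\mu^\dagger)\le V(\eps)$. Moreover, put $s=\max_{i,y}\sqrt{\pi_i(y)}$ and $\theta=s\log(1/s)/\min_i\eps_i$. If $2ms<1$ and $\theta<1$, then
\begin{equation}\label{eq:sandwich}
    (1-\theta)V(\eps)+\log(1-2ms)\;\le\;R(\eps)\;\le\;V(\eps).
\end{equation}
\end{theorem}
\begin{proof}[Proof idea]
The upper bound comes from a saddle point. For the lower bound, we start from $u_i$ and veto one random response per specialist. The vetoes barely change the normalizer $Z(u)$. Their locations can be drawn so that the expected logarithm of each response's value drops from $\log u_i$ to $\log v_i$. Appendix~\ref{app:minimax} gives the details.
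\end{proof}

The two sides of~\eqref{eq:sandwich} meet as individual responses become unlikely. For example, suppose that we append to each response one of $k$ suffixes, which every specialist chooses uniformly. Then $V$ is unchanged, and the minimax regret converges to $V$ as $k\to\infty$.

\begin{theorem}[Near-optimality of the clipped product]\label{thm:clipped}
For every instance and every $\eps$, there are thresholds $K$ such that
\begin{equation}\label{eq:near-optimal}
    \Reg_\eps(p_K)\le\min\bigl\{e^{V(\eps)}-1,\;3V(\eps)\bigr\}.
\end{equation}
\end{theorem}
\begin{proof}[Proof idea]
We maximize the difference $Z(u)-Z(v)$ instead of the ratio. The optimality conditions then force $G(v)$ to have exactly the form~\eqref{eq:clipped}, which gives the first bound. A projection argument covers large $V$. See Appendix~\ref{app:clipped}.
\end{proof}

Thus, whenever~\eqref{eq:sandwich} is tight, a family with only $m$ parameters competes with all response distributions. It loses at most a factor of $3$, and the factor tends to $1$ as $V\to0$.

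\subsection{Regret guarantee from rollouts}

The thresholds in Theorem~\ref{thm:clipped} depend on the whole instance. The next choice depends only on $w$ and $\eps$. Put
\begin{equation}\label{eq:gamma}
    \gamma=\max_i\eps_i^{w_i}.
\end{equation}

\begin{theorem}[Regret certificate]\label{thm:certificate}
With $K_i=\gamma/\eps_i$, every instance satisfies
\begin{equation}\label{eq:certificate}
    \Reg_\eps(p_K)\le\frac{2\gamma}{Z_K},\qquad Z_K\ge Z-\gamma.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:certificate}.
\end{proof}

In words, \textbf{the regret of Algorithm~\ref{alg:clipped} is at most $2\gamma$ times its expected number of rollouts.} The bound can be certified because $Z_K=\E_q\rho_K$ is the mean of a recorded nonnegative quantity. For instance, let $\bar\rho$ be the average of $\rho_K$ over a fixed number of rollouts. By Markov's inequality, $\Reg_\eps(p_K)\le2\gamma/(\delta\bar\rho)$ with probability at least $1-\delta$.

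\begin{proposition}[Sharpness in the overlap]\label{prop:sharp}
Fix $w$, $\eps$, and $Z_0\in(0,1)$. The supremum of $R(\eps)$ over instances with $Z\ge Z_0$ is at least
\begin{equation}\label{eq:sharp}
    \log\left(1+\gamma\,\frac{1-Z_0}{Z_0}\right).
\end{equation}
If $m=2$ and $\eps_1^{w_1}=\eps_2^{w_2}$, then $\gamma$ can be replaced by $2\gamma$ in~\eqref{eq:sharp}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

When $\gamma\ll Z_0\ll1$, the best possible guarantee at overlap $Z_0$ therefore lies between $(1-o(1))\gamma/Z_0$ and $(2+o(1))\gamma/Z_0$. For two equally weighted specialists with a common regret bound $\eps_1$, it equals $(2+o(1))\sqrt{\eps_1}/Z_0$. Neither the exponents in~\eqref{eq:gamma} nor the constant in~\eqref{eq:certificate} can be improved.

\subsection{The cost of not clipping}

Example~\ref{ex:veto} uses a large veto. The following result gives the dependence of the product's regret on the largest permitted one.

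\begin{proposition}[Regret of the unclipped product]\label{prop:unclipped}
If $\pi^*\in\cP(\eps)$ and $\log(\pi_i/\pi_i^*)\le L$ on $\support$ for every $i$, then
\begin{equation}\label{eq:unclipped}
    \KL(p\|p^*)\le\frac{m+3}{Z}\,\max_i\eps_i^{w_i}(1+L)^{1-w_i}.
\end{equation}
Conversely, fix $w$, $\eps$, $i$, and $Z_0\in(0,1)$. As $L\to\infty$, there are instances with $Z\ge Z_0$ and optima satisfying these conditions for which
\[
    \KL(p\|p^*)\ge(1-o(1))\,\frac{w_i(1-Z_0)}{Z_0}\,\eps_i^{w_i}L^{1-w_i}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:unclipped}.
\end{proof}

At a given overlap, the product thus pays a factor of order $L^{1-w_i}$ that clipping removes.

\subsection{Specialist accuracy and response length}

Overlap typically decays with response length. We now ask how accurate given specialists must be before any rule can succeed. For $I\subseteq\{1,\ldots,m\}$, write $w(I)=\sum_{i\in I}w_i$ and define
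\begin{equation}\label{eq:Gamma}
    O_I=\Bigl(\sum_y\prod_{i\in I}\pi_i(y)^{w_i/w(I)}\Bigr)^{w(I)},\qquad O_\emptyset=1,
    \qquad
    \Gamma=\sum_{I\ne\emptyset}O_{I^c}\prod_{i\in I}\eps_i^{w_i}.
\end{equation}
The term indexed by $I$ is the overlap created if the optima in $I$ place masses $\eps_i$ on responses favored by the other specialists.

\begin{theorem}[Critical specialist accuracy]\label{thm:critical}
Every instance satisfies $V(\eps)\ge\log(\Gamma/Z)-m\log2$. If $Z>2m\Gamma$, then
\[
    V(\eps)\le\frac{2m\Gamma}{Z-2m\Gamma}.
\]
Hence, along any sequence of problems with $m$ fixed, $V\to0$ if $\Gamma/Z\to0$, and $V\to\infty$ if $\Gamma/Z\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:critical}.
\end{proof}

For two specialists and $\gamma\le1$, we have $\gamma\le\Gamma\le3\gamma$. The overlap alone then locates the transition on every instance. For repeated modules, the same transition holds for $R$ itself, without the conditions of~\eqref{eq:sandwich}.

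\begin{corollary}[Independent modules]\label{cor:modules}
Let a response consist of $n$ independent copies of an instance with two distinct specialists and overlap $z$. Let the regret bounds depend on $n$, with corresponding values $\gamma_n$. Then $R\to0$ if $\gamma_n/z^n\to0$, and $R\to\infty$ if $\gamma_n/z^n\to\infty$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:critical}.
\end{proof}

\section{A worked example}\label{sec:example}

\subsection{Three regimes of specialist accuracy}

Example~1 of \citet{kurennoy2026} has four responses, equal weights, and specialists
\[
    (3,3,9,1)/16\qquad\text{and}\qquad(3,3,1,9)/16.
\]
Their product is uniform and their overlap is $3/4$. Take $n$ independent copies and let $\eps_1=\eps_2=t^n$ for a fixed $t\in(0,1)$. If $k_+$ and $k_-$ count the modules with the third and fourth outcomes, the clipped product of Theorem~\ref{thm:certificate} is
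\[
    p_K(y)\propto\min\bigl\{1,\;t^{-n/2}\,3^{-|k_+-k_-|}\bigr\}.
\]
It discounts responses that side too often with the same specialist.

Both coverage constants equal $4^n$, so~\eqref{eq:coverage} bounds the product's regret by $(4t)^n$. Now let $y$ have the fourth outcome in every module. Since $p(y)=4^{-n}$ and $\pi_1(y)=16^{-n}$, Lemma~\ref{lem:veto} gives
\begin{equation}\label{eq:example-lower}
    \Reg_\eps(\mu)\ge\tfrac12(4t)^n-1\qquad\text{whenever }\mu(y)\ge p(y).
\end{equation}
This response has the smallest recorded weight $\rho$. For MH and SIR, the ratio of the output law to $p$ is nonincreasing in $\rho$ \citep[Appendices~A.2 and~A.6]{kurennoy2026}, so it is at least $1$ at $y$. Thus~\eqref{eq:example-lower} covers both samplers at every budget. Combining these bounds with Theorem~\ref{thm:certificate} and Corollary~\ref{cor:modules} gives Table~\ref{tab:regimes}.

\begin{table}[ht]
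\centering
\caption{Limit of the worst-case regret as $n\to\infty$, with specialist regret bounds $t^n$.}
\label{tab:regimes}
\begin{tabular}{lccc}
\toprule
 & $t<1/4$ & $1/4<t<9/16$ & $t>9/16$\\
\midrule
Exact product & $0$ & $\infty$ & $\infty$\\
Clipped product & $0$ & $0$ & $\infty$\\
Best rule & $0$ & $0$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Scope and practical implications}

Our results concern rules that cannot query the rewards, and the regret bounds $\eps_i$ must come from outside the composition step. Corollary~\ref{cor:modules} shows that these bounds may have to be exponentially small in the response length. Outside that range, a useful guarantee needs further assumptions or access to the rewards. The product's failure in the middle column of Table~\ref{tab:regimes} requires exponentially large vetoes, by Proposition~\ref{prop:unclipped}.

When single responses are likely, $V$ remains an upper bound but can exceed the minimax regret. The thresholds of Theorem~\ref{thm:clipped} come from optimization over the entire response set, and we do not give an efficient way to find them for a language model. The thresholds of Theorem~\ref{thm:certificate} require no such computation. We report no experiments.

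\section{Related work}\label{sec:literature}

\paragraph{Composition with imperfect specialists.}
\citet{shi2024} derive the product target and bound its loss under uniform control of the specialists' log-probability errors. \citet{hamidieh2026} compose the implicit rewards that trained policies represent. The closest work is Appendix~B.7 of \citet{kurennoy2026}. Our estimate on unclipped responses adapts their proof of~\eqref{eq:coverage}, and our lower bounds extend their use of a geometric mean of candidate optima. In their impossibility construction, the overlap tends to $0$. Theorem~\ref{thm:certificate} shows that this is unavoidable when the specialist regrets vanish, and Theorem~\ref{thm:critical} gives the rate at which it must happen. To our knowledge, the minimax problem~\eqref{eq:minimax} has not been solved before.

\paragraph{Clipping and coverage.}
\citet{vyas2023} use rejection sampling to keep a generative model below a multiple of several reference models. \citet{kalai2025} pool models in a related way to inherit their safety properties. Truncated weights are standard in importance sampling \citep{ionides2008} and approximate rejection sampling \citep{block2023,shin2026}, where truncation is the price of a finite budget. Here clipping helps even when exact sampling is free. \citet{huang2025} restrict density ratios to protect a single policy against an imperfect reward model. We study several policies whose rewards are unavailable.

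\paragraph{Robust aggregation.}
The sensitivity of logarithmic opinion pools to near-zero probabilities is classical \citep{genest1986}. \citet{arieli2018} study worst-case regret for aggregating Bayesian forecasts under an unknown information structure. Our result is closer in form to that of \citet{huber1965}, where a clipped likelihood ratio solves a minimax testing problem.

\section{Conclusion}\label{sec:conclusion}

When specialists are only approximately optimal, the product can be a poor target however accurately it is sampled. For instances without likely single responses, a concave program gives the minimax regret, and a clipped product nearly attains it. Clipping uses only the probabilities recorded during local decoding, and its acceptance rate turns bounds on the specialists' regrets into a bound for the combined reward. For two specialists, their overlap determines both the cost of rejection sampling and the accuracy that training must reach.

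\appendix
\section{Proofs of the main results}\label{app:proofs}

We use the following elementary facts throughout. The weighted geometric mean $G$ is concave and homogeneous of degree one, so $G(a+b)\ge G(a)+G(b)$. For $a,b>0$, put
\[
    d(a,b)=a\log(a/b)-a+b\ge0.
\]
If $f$ and $g$ are positive functions on $\support$ with total masses $|f|$ and $|g|$, then
\begin{equation}\label{eq:unnormalized}
    \sum_yd(f(y),g(y))
    =|f|\,\KL\!\left(\frac f{|f|}\,\middle\|\,\frac g{|g|}\right)+d(|f|,|g|)
    \ge|f|\,\KL\!\left(\frac f{|f|}\,\middle\|\,\frac g{|g|}\right).
\end{equation}
For a tuple $\pi^*$ of positive laws, we write
\[
    r_i=\pi_i^*/\pi_i,\qquad d_i=d(\pi_i,\pi_i^*)=\pi_i\,(r_i-1-\log r_i).
\]
Since $r\ge2\log r$ for $r>0$, these functions satisfy
\begin{equation}\label{eq:envelope}
    \pi_i^*\le2(\pi_i+d_i),\qquad\sum_yd_i(y)=\KL(\pi_i\|\pi_i^*).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:veto}}\label{app:veto}

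Put $\tau=\eps_i/\pi_i(y)$. Let $\pi_i^*\propto\pi_ie^{-\tau\mathbf 1_y}$, and let $\pi_j^*=\pi_j$ for $j\ne i$. The normalizer of $\pi_i^*$ is at most $1$, so
\begin{equation}\label{eq:veto-residual}
    \log(\pi_i/\pi_i^*)\le\tau\mathbf 1_y.
\end{equation}
Hence $\pi^*\in\cP(\eps)$. Since $p^*\propto pe^{-w_i\tau\mathbf 1_y}$,
\[
    \KL(\mu\|p^*)=\KL(\mu\|p)+w_i\tau\mu(y)+\log\bigl(1-p(y)+p(y)e^{-w_i\tau}\bigr)
    \ge w_i\tau\mu(y)+\log(1-p(y)).\qed
\]

\subsection{Random vetoes and proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\paragraph{Step 1: Check convexity and compactness.}
Use the coordinates $(u,\ell)$ with $\ell_i=\log v_i$. Each $C_i$ is affine in these coordinates, and each constraint $\ell_i(y)\le\log u_i(y)$ is convex. The summand in~\eqref{eq:cost} equals
\[
    d(\pi_i,u_i)+\pi_i\log(u_i/v_i),
\]
a sum of two nonnegative terms. The bound $C_i\le\eps_i$ therefore confines $u_i(y)$, and then $v_i(y)$, to a compact subset of $(0,\infty)$. Thus $\cF(\eps)$ is compact and convex. The function $\log Z(u)$ is concave and $\log Z(e^\ell)$ is convex, so the objective in~\eqref{eq:value} is concave.

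The pair $(\pi,\pi)$ has all costs and objective value equal to $0$. Mixing it with a maximizer gives
\begin{equation}\label{eq:scaling}
    V((1-\theta)\eps)\ge(1-\theta)V(\eps),\qquad0\le\theta<1.
\end{equation}

\paragraph{Step 2: Obtain the upper bound from a saddle point.}
Define
\[
    \Phi(\mu;u,v)=\sum_y\mu(y)\log\frac{\mu(y)}{G(v)(y)}+\log Z(u).
\]
This function is continuous, convex in $\mu$, and concave in $(u,\ell)$. Both domains are compact and convex, so the minimum and maximum can be exchanged \citep{sion1958}. For fixed $(u,v)$, the minimum over $\mu$ is $\log[Z(u)/Z(v)]$, attained only at $G(v)/Z(v)$. Consequently, some law $\mu^\dagger$ satisfies
\begin{equation}\label{eq:saddle}
    \Phi(\mu^\dagger;u,v)\le V(\eps)\qquad\text{for all }(u,v)\in\cF(\eps).
\end{equation}
At any maximizer of~\eqref{eq:value}, inequality~\eqref{eq:saddle} forces $\mu^\dagger=G(v)/Z(v)$. If $\pi^*\in\cP(\eps)$, then $(\pi^*,\pi^*)\in\cF(\eps)$ and $\Phi(\mu^\dagger;\pi^*,\pi^*)=\KL(\mu^\dagger\|p^*)$. This proves $\Reg_\eps(\mu^\dagger)\le V(\eps)$.

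\paragraph{Step 3: Spread the heavy responses.}
For the lower bound, let $(u,v)$ attain $V((1-\theta)\eps)$. We first modify this pair so that losing a few responses has little effect on $Z(u)$. Put $N=|\support|$, and note that $1/N\le s^2\le s$. The set
\[
    E=\{y:G(u)(y)>sZ(u)\}
\]
has at most $1/s$ elements, so $\pi_i(E)\le s$ for every $i$. Obtain $u^-$ and $v'$ from $u$ and $v$ by multiplying all their values on $E$ by $s$. Redistribute the removed mass uniformly:
\[
    \delta_i=(1-s)\sum_{y\in E}u_i(y),\qquad u_i'=u_i^-+\delta_i/N.
\]
Then $v'\le u'$ and $Z(v')\le Z(v)$. The total mass of each $u_i$ is preserved, so
\[
    C_i(u',v')=C_i(u,v)+\pi_i(E)\log(1/s)\le(1-\theta)\eps_i+s\log(1/s)\le\eps_i.
\]
Two applications of the superadditivity of $G$ give
\begin{equation}\label{eq:spread}
    G(u')(y)\ge G(u^-)(y)+\frac{G(\delta)}N
    \ge g(y):=G(u^-)(y)+\frac{1-s}N\sum_{y'\in E}G(u)(y').
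\end{equation}
By construction, $\sum_yg(y)=Z(u)$ and $g(y)\le(s+1/N)Z(u)\le2sZ(u)$ for every $y$.

\paragraph{Step 4: Veto random responses.}
Put $\eta_i=\log(u_i'/v_i')\ge0$ and $b_i=\sum_y\pi_i(y)\eta_i(y)$. If $b_i=0$, set $a_i=u_i'$. Otherwise draw $Y_i$ with probabilities $\pi_i(y)\eta_i(y)/b_i$ and set
\[
    a_i(y)=u_i'(y)\exp\!\left(-\frac{b_i}{\pi_i(y)}\mathbf 1\{y=Y_i\}\right).
\]
In either case, $\E\log a_i(y)=\log v_i'(y)$ for every $y$. For every outcome of the draw, we also have $a_i\le u_i'$ and
\[
    \sum_y\pi_i\log a_i=\sum_y\pi_i\log u_i'-b_i=\sum_y\pi_i\log v_i'.
\]
Let $\pi_i^*=a_i/|a_i|$. By~\eqref{eq:unnormalized},
\[
    \KL(\pi_i\|\pi_i^*)\le\sum_yd(\pi_i,a_i)\le C_i(u',v')\le\eps_i.
\]
Thus $\pi^*\in\cP(\eps)$ for every outcome, with combined optimum $p^*=G(a)/Z(a)$. The tuples $a$ and $u'$ differ on at most $m$ responses, so~\eqref{eq:spread} gives $Z(a)\ge(1-2ms)Z(u)$. For every law $\mu$, it follows that
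\begin{align*}
    \Reg_\eps(\mu)\ge\E\,\KL(\mu\|p^*)
    &=\sum_y\mu(y)\log\frac{\mu(y)}{G(v')(y)}+\E\log Z(a)\\
    &\ge-\log Z(v')+\log Z(u)+\log(1-2ms)\\
    &\ge V((1-\theta)\eps)+\log(1-2ms).
\end{align*}
Together with~\eqref{eq:scaling}, this proves~\eqref{eq:sandwich}.\qed

\paragraph{Uniform suffixes.}
Replace $\support$ by $\support\times\{1,\ldots,k\}$ and $\pi_i(y)$ by $\pi_i(y)/k$. The new program~\eqref{eq:value} is invariant under permutations of the suffix. Averaging a maximizer over these permutations, in the coordinates $(u,\ell)$, gives a maximizer that does not depend on the suffix. Such pairs have the form $(u/k,v/k)$ and have the same costs and objective value as $(u,v)$ in the original instance. Hence $V$ is unchanged. Since $s\le k^{-1/2}$ in the new instance, its minimax regret tends to $V$ by~\eqref{eq:sandwich}.

\subsection{Proof of Theorem~\ref{thm:clipped}}\label{app:clipped}

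\paragraph{Step 1: Write the optimality conditions.}
Let $(u,v)$ maximize $Z(u)-Z(v)$ over $\cF(\eps)$. This objective is smooth and concave in $(u,\ell)$. The pair $(\pi,e^{-\tau}\pi)$ satisfies every constraint strictly when $0<\tau<\min_i\eps_i$. The Karush--Kuhn--Tucker conditions are therefore necessary at the maximizer \citep[Section~5.5.3]{boyd2004}.

Denote the multiplier of $C_i\le\eps_i$ by $w_iK_i\ge0$, and that of $\ell_i(y)\le\log u_i(y)$ by $w_i\xi_i(y)\ge0$. Differentiating the Lagrangian in $u_i(y)$ and $\ell_i(y)$ gives, at each response,
\begin{equation}\label{eq:kkt}
    K_iu_i=G(u)+\xi_i,\qquad K_i\pi_i=G(v)+\xi_i,\qquad\xi_i=0\ \text{ if }v_i<u_i.
\end{equation}
In particular, $K_i>0$ and $G(v)\le K_i\pi_i$ for every $i$.

\paragraph{Step 2: Identify the clipped product.}
Fix a response and put $h=G(u)-G(v)\ge0$. Subtracting the equations in~\eqref{eq:kkt} gives $u_i=\pi_i+h/K_i$. If $h=0$, then $u=\pi$ at this response, so $G(v)=\ptil\le\min_iK_i\pi_i$.

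If $h>0$, then $v_j<u_j$ for some $j$, so $G(v)=K_j\pi_j=\min_iK_i\pi_i$. Moreover, for every $i$,
\[
    \frac{u_i}{\pi_i}=1+\frac h{K_i\pi_i}\le1+\frac h{G(v)}=\frac{G(u)}{G(v)}.
\]
Taking the weighted geometric mean over $i$ yields $G(u)/\ptil\le G(u)/G(v)$, that is, $G(v)\le\ptil$. In both cases $G(v)=\ptil_K$, and hence $Z(v)=Z_K$.

\paragraph{Step 3: Prove the bound $e^V-1$.}
Define
\[
    \Psi(u',v')=Z(u')-Z_K+\sum_y\ptil_K(y)\log\frac{\ptil_K(y)}{G(v')(y)}.
\]
This function is concave in $(u',\log v')$. Because $G(v)=\ptil_K$, it has the same value and gradient at $(u,v)$ as the objective $Z(u')-Z(v')$. First-order optimality on a convex set then shows that $(u,v)$ also maximizes $\Psi$ over $\cF(\eps)$. For $\pi^*\in\cP(\eps)$, inequality~\eqref{eq:unnormalized} gives
\[
    Z_K\,\KL(p_K\|p^*)\le\sum_yd\bigl(\ptil_K,G(\pi^*)\bigr)=\Psi(\pi^*,\pi^*)\le Z(u)-Z(v).
\]
Dividing by $Z_K=Z(v)$ yields $\Reg_\eps(p_K)\le Z(u)/Z(v)-1\le e^V-1$.

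\paragraph{Step 4: Treat large values of $V$.}
We construct a second clipped product from the law $\mu^\dagger$ in~\eqref{eq:saddle}. Let $c_i=\max_y\mu^\dagger(y)/\pi_i(y)$, attained at $y_i$. The pair with $u_i=\pi_i$ and $v_i=\pi_i\exp(-\eps_i\mathbf 1_{y_i}/\pi_i(y_i))$ belongs to $\cF(\eps)$. Substituting it into~\eqref{eq:saddle} gives
\begin{equation}\label{eq:dagger-budget}
    \KL(\mu^\dagger\|p)+\sum_iw_ic_i\eps_i\le V.
\end{equation}
The function $\min_ic_i\pi_i$ dominates $\mu^\dagger$, so its total mass is at least $1$. We can therefore choose $\lambda>0$ such that $\mu_0=\min\{\lambda p,\min_ic_i\pi_i\}$ is a probability law. This is the clipped product with thresholds $Zc_i/\lambda$.

The function $\zeta=\log(\lambda p/\mu_0)$ is nonnegative, and $\mu_0\ge\mu^\dagger$ wherever $\zeta>0$. Hence
\[
    \KL(\mu_0\|p)=\log\lambda-\E_{\mu_0}\zeta
    \le\log\lambda-\E_{\mu^\dagger}\zeta
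    =\E_{\mu^\dagger}\log\frac{\mu_0}p\le\KL(\mu^\dagger\|p).
\]
Now fix $\pi^*\in\cP(\eps)$. Since $-\log r_i\le1+d_i/\pi_i$ and $\mu_0\le c_i\pi_i$, we have $-\E_{\mu_0}\log r_i\le1+c_i\eps_i$. The pair with $u_i=\pi_i+d_i$ and $v_i=\pi_i$ belongs to $\cF(\eps)$, so~\eqref{eq:envelope} gives $Z(\pi^*)\le2e^VZ$. Combining these estimates with~\eqref{eq:dagger-budget},
\[
    \KL(\mu_0\|p^*)=\KL(\mu_0\|p)-\sum_iw_i\E_{\mu_0}\log r_i+\log\frac{Z(\pi^*)}Z
    \le2V+1+\log2.
\]
If $V\ge1+\log2$, the last expression is at most $3V$. If $V\le1+\log2$, then $e^V-1\le3V$, by convexity and the inequality $2e-1<3(1+\log2)$. The better of the two clipped products therefore satisfies~\eqref{eq:near-optimal}.\qed

\subsection{Proof of Theorem~\ref{thm:certificate}}\label{app:certificate}

Fix arbitrary thresholds $K$. Split the clipped set $\{\ptil_K<\ptil\}$ into disjoint sets $A_1,\ldots,A_m$ with $\ptil_K=K_i\pi_i$ on $A_i$. For a tuple $a$ of laws, define
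\[
    B(a)=\sum_i\sum_{y\in A_i}\bigl[G(a)(y)-w_iK_ia_i(y)\bigr].
\]

\begin{lemma}[Clipping inequality]\label{lem:clipping}
We have $Z-Z_K\le B(\pi)$. For every tuple $\pi^*$ of positive laws,
\begin{equation}\label{eq:clipping}
    Z_K\,\KL(p_K\|p^*)\le\sum_iw_iK_i\KL(\pi_i\|\pi_i^*)+B(\pi^*).
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds because $\ptil-\ptil_K\le\ptil-w_iK_i\pi_i$ on $A_i$. For the second, $\ptil_K\le\ptil$ and $G(\pi^*)=\ptil\prod_ir_i^{w_i}$ give
\[
    d\bigl(\ptil_K,G(\pi^*)\bigr)\le G(\pi^*)-\ptil_K-\ptil_K\sum_iw_i\log r_i.
\]
Also $K_id_i\ge\ptil_K(r_i-1-\log r_i)$, since $K_i\pi_i\ge\ptil_K$. Subtracting, we obtain the pointwise bound
\begin{equation}\label{eq:pointwise}
    d\bigl(\ptil_K,G(\pi^*)\bigr)-\sum_iw_iK_id_i\le G(\pi^*)-\ptil_K\sum_iw_ir_i.
\end{equation}
Where $\ptil_K=\ptil$, the right side is nonpositive by the weighted arithmetic--geometric mean inequality. On $A_i$, keeping only the $i$th term of the sum bounds it by $G(\pi^*)-w_iK_i\pi_i^*$. Sum over responses and apply~\eqref{eq:unnormalized}.
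\end{proof}

To bound $B$, put $\kappa_i=K_i^{-w_i/(1-w_i)}$ and $G_{-i}(a)=\prod_{j\ne i}a_j^{w_j}$. Then
\[
    G(a)=(K_ia_i)^{w_i}\bigl(\kappa_iG_{-i}(a)^{1/(1-w_i)}\bigr)^{1-w_i}.
\]
Applying the weighted arithmetic--geometric mean inequality twice gives
\begin{equation}\label{eq:young}
    G(a)-w_iK_ia_i\le(1-w_i)\,\kappa_i\,G_{-i}(a)^{1/(1-w_i)}\le\kappa_i\sum_{j\ne i}w_ja_j.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
The sets $A_i$ are disjoint and $\sum_jw_ja_j$ is a probability law. Hence~\eqref{eq:young} gives $B(a)\le\max_i\kappa_i$ for every tuple $a$ of laws. With $K_i=\gamma/\eps_i$,
\[
    \kappa_i=\bigl(\eps_i^{w_i}\gamma^{-w_i}\bigr)^{1/(1-w_i)}\le\gamma,
    \qquad\sum_iw_iK_i\eps_i=\gamma.
\]
Both claims now follow from Lemma~\ref{lem:clipping}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Choose $i$ with $\eps_i^{w_i}=\gamma$ and put $c=Z_0^{1/(1-w_i)}\le Z_0$. On two responses $y_0,y_1$, take
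\begin{equation}\label{eq:two-responses}
    \pi_i=(1-\eta,\eta),\qquad\pi_j=(c,1-c)\quad(j\ne i).
\end{equation}
The overlap is $(1-\eta)^{w_i}Z_0+\eta^{w_i}(1-c)^{1-w_i}$. Since $w_i<1$, it is at least $Z_0$ for small $\eta$, and it tends to $Z_0$ as $\eta\to0$.

We compare two tuples of optima. The first is $\pi$, whose product satisfies $p(y_0)\to1$. The second replaces $\pi_i$ by $(\pi_i+\eps_i\mathbf 1_{y_1})/(1+\eps_i)$. It belongs to $\cP(\eps)$ because the regret of specialist $i$ is at most $\log(1+\eps_i)$. Its product converges to a positive law $p_0^*$ with
\[
    \frac1{p_0^*(y_0)}=1+\frac{\gamma(1-c)^{1-w_i}}{Z_0}\ge1+\gamma\,\frac{1-Z_0}{Z_0}.
\]
We may assume that the supremum in the proposition is finite. Choose laws $\mu_\eta$ with worst-case regret within $\eta$ of the minimax value. Then $\KL(\mu_\eta\|p)$ stays bounded, while
\[
    \KL(\mu_\eta\|p)\ge(1-\mu_\eta(y_0))\log\frac1{1-p(y_0)}-\log2.
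\]
Thus $\mu_\eta(y_0)\to1$. The regret of $\mu_\eta$ under the second tuple tends to $-\log p_0^*(y_0)$, which proves~\eqref{eq:sharp}.

For the last claim, use three responses $y_0,y_1,y_2$ and
\[
    \pi_1=(Z_0,\,\eta,\,1-Z_0-\eta),\qquad\pi_2=(Z_0,\,1-Z_0-\eta,\,\eta).
\]
Again $Z\ge Z_0$ and $p(y_0)\to1$. Let the second tuple be $\pi_i^*=(\pi_i+\eps_i\mathbf 1_{y_i})/(1+\eps_i)$ for $i=1,2$. Its product converges to a positive law with
\[
    \frac1{p_0^*(y_0)}=1+\frac{\eps_1^{w_1}(1-Z_0)^{w_2}+\eps_2^{w_2}(1-Z_0)^{w_1}}{Z_0}
    \ge1+2\gamma\,\frac{1-Z_0}{Z_0}.
\]
The same limiting argument completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:unclipped}}\label{app:unclipped}

We use thresholds only in the analysis. Put
\[
    \kappa=\max_i\left(\frac{\eps_i}{1+L}\right)^{w_i},\qquad K_i=\kappa^{1-1/w_i},
\]
so that $\kappa_i=\kappa$ and $K_i\eps_i\le(1+L)\kappa$. Outside the sets $A_i$, inequality~\eqref{eq:pointwise} gives $d(\ptil,G(\pi^*))\le\sum_jw_jK_jd_j$.

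On $A_i$ we have $K_i\pi_i\le\ptil$. Applying~\eqref{eq:young} to $\pi$ gives $(1-w_i)\ptil\le\kappa\sum_{j\ne i}w_j\pi_j$ there, so $\sum_{y\in A_i}\ptil(y)\le\kappa$. Applying it to $\pi^*$ and using~\eqref{eq:envelope} gives, on $A_i$,
\[
    G(\pi^*)\le2\ptil+2w_iK_id_i+\kappa\sum_jw_j\pi_j^*.
\]
The bound on $\log(\pi_j/\pi_j^*)$ implies $d(\ptil,G(\pi^*))\le(L-1)\ptil+G(\pi^*)$. Summing over all responses and using~\eqref{eq:unnormalized}, we obtain
\[
    Z\,\KL(p\|p^*)\le2\sum_iw_iK_i\eps_i+(1+L)m\kappa+\kappa\le(m+3)(1+L)\kappa.
\]
This is~\eqref{eq:unclipped}.

For the converse, take the instance~\eqref{eq:two-responses} for the given index $i$, with $\eta=\eps_i/L$. Veto $y_1$ as in Appendix~\ref{app:veto}. Then $\tau=L$, so~\eqref{eq:veto-residual} gives the required bound on the log ratio. The product's regret is at least $w_iL\,p(y_1)+\log(1-p(y_1))$, where
\[
    p(y_1)=(1+o(1))\,\frac{(\eps_i/L)^{w_i}(1-c)^{1-w_i}}{Z_0}\longrightarrow0.
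\]
Since $(1-c)^{1-w_i}\ge1-Z_0$, the claim follows.\qed

\subsection{Proofs of Theorem~\ref{thm:critical} and Corollary~\ref{cor:modules}}\label{app:critical}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
For the lower bound, fix a nonempty set $I$. Let $\nu$ be the probability law proportional to $\prod_{j\notin I}\pi_j^{w_j/w(I^c)}$, or any law if $I^c$ is empty. Then $\prod_{j\notin I}\pi_j^{w_j}=O_{I^c}\nu^{w(I^c)}$. Take $v=\pi$, let $u_i=\pi_i+\eps_i\nu$ for $i\in I$, and let $u_j=\pi_j$ otherwise. This pair belongs to $\cF(\eps)$, and
\[
    Z(u)\ge\sum_y\prod_{i\in I}(\eps_i\nu(y))^{w_i}\,O_{I^c}\,\nu(y)^{w(I^c)}
    =O_{I^c}\prod_{i\in I}\eps_i^{w_i}.
\]
The largest of these terms is at least $2^{-m}\Gamma$, so $V\ge\log(\Gamma/Z)-m\log2$.

For the upper bound, let $\pi^*\in\cP(\eps)$. By~\eqref{eq:envelope} and the subadditivity of $a\mapsto a^{w_j}$,
\[
    G_{-i}(\pi^*)\le2\sum_{I\ni i}\;\prod_{j\in I\setminus\{i\}}d_j^{w_j}\prod_{j\notin I}\pi_j^{w_j}.
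\]
Let $\|\cdot\|_r$ be the $\ell_r$ norm on $\support$. Note that $\|d_j^{w_j}\|_{1/w_j}\le\eps_j^{w_j}$ and $1-w_i=w(I\setminus\{i\})+w(I^c)$. The triangle inequality and H\"older's inequality therefore give
\[
    \eps_i^{w_i}\,\|G_{-i}(\pi^*)\|_{1/(1-w_i)}
    \le2\sum_{I\ni i}O_{I^c}\prod_{j\in I}\eps_j^{w_j}\le2\Gamma.
\]
Choose $K_i=2\Gamma/\eps_i$. The first inequality in~\eqref{eq:young} yields
\[
    B(\pi^*)\le\sum_i(1-w_i)\Bigl[(2\Gamma)^{-w_i}\eps_i^{w_i}\|G_{-i}(\pi^*)\|_{1/(1-w_i)}\Bigr]^{1/(1-w_i)}
    \le2(m-1)\Gamma.
\]
This also holds for $\pi^*=\pi$. Since $\sum_iw_iK_i\eps_i=2\Gamma$, Lemma~\ref{lem:clipping} gives
\[
    R(\eps)\le\Reg_\eps(p_K)\le\frac{2m\Gamma}{Z-2m\Gamma}.
\]
Appending $k$ uniform suffixes changes neither $Z$ nor $\Gamma$. Letting $k\to\infty$, as at the end of Appendix~\ref{app:minimax}, transfers the bound from $R$ to $V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:modules}]
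The $n$-module instance has overlap $Z=z^n$, so the first claim follows from Theorem~\ref{thm:certificate}. For the second, label the specialists at each $n$ so that $\gamma_n=\eps_1^{w_1}$. The tuple
\[
    \pi_1^*=\frac{\pi_1+\eps_1\pi_2}{1+\eps_1},\qquad\pi_2^*=\pi_2
\]
belongs to $\cP(\eps)$. Its product $p^*$ is proportional to $(\pi_1+\eps_1\pi_2)^{w_1}\pi_2^{w_2}$, which lies between $\gamma_n\pi_2$ and $\ptil+\gamma_n\pi_2$. Hence $p^*\le(Z/\gamma_n)p+\pi_2$, and
\[
    \sum_y\sqrt{p\,p^*}\le\sqrt{Z/\gamma_n}+\sum_y\sqrt{p\,\pi_2}.
\]
The single-module product differs from both single-module specialists, because they are distinct. Under either labeling, the last sum is thus the $n$th power of a constant below $1$. The right side tends to $0$, while every law $\mu$ satisfies
\[
    \Reg_\eps(\mu)\ge\tfrac12\KL(\mu\|p)+\tfrac12\KL(\mu\|p^*)\ge-\log\sum_y\sqrt{p\,p^*}.
\]
Therefore $R\to\infty$.
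\end{proof}

\section{Extensions and limits}\label{app:extensions}

This appendix uses the thresholds of Theorem~\ref{thm:certificate}.

\subsection{Misspecified regret bounds}

The estimate $B(\pi^*)\le\gamma$ in Appendix~\ref{app:certificate} holds for all tuples of laws, whether or not they belong to $\cP(\eps)$. For arbitrary rewards, inequality~\eqref{eq:clipping} therefore gives
\[
    \KL(p_K\|p^*)\le\frac\gamma{Z_K}\left(1+\sum_iw_i\frac{\KL(\pi_i\|\pi_i^*)}{\eps_i}\right).
\]
If the true specialist regrets exceed the assumed bounds by a factor $\lambda$, the constant $2$ in~\eqref{eq:certificate} becomes $1+\lambda$.

\subsection{A fixed rollout budget}

Algorithm~\ref{alg:clipped} has a random running time. Suppose that we stop it after $M$ rejections and return a draw from $\piref$. The output law is a mixture of $p_K$ and $\piref$, with weight $(1-Z_K)^M$ on the latter. If the values of $\reward_w/\beta$ lie in an interval of length $D$, then
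\[
    \KL(\piref\|p^*)=\log\E_{\piref}e^{\reward_w/\beta}-\E_{\piref}\reward_w/\beta\le D.
\]
By convexity of KL, the regret for $\pi^*\in\cP(\eps)$ is at most
\[
    \frac{2\gamma}{Z_K}+(1-Z_K)^MD.
\]
The reward range thus enters the required budget only logarithmically. One could instead run MH with the weights $\rho_K$, which makes $p_K$ stationary. Its finite-budget output need not respect the caps that $p_K$ satisfies, so we claim no regret guarantee for that variant.

\end{document}
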